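# Complexity of Differentiable Knapsack Operators via Local Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the Bellman recursion of the Knapsack problem turns it into a differentiable layer. However, the layer is evaluated through a table that grows linearly with the capacity, and it is unclear whether a solver for the original problem could replace that table. In this paper, we show that the answer depends on the regularizer. On the negative side, we prove that the layer is PSPACE-complete for every $\alpha$-Tsallis entropy with $\alpha\neq1$. For $\alpha>1$, which includes the Gini entropy, this holds even for telling an output of exactly $0$ from an output of exactly $1$. The Shannon layer ($\alpha=1$), in contrast, can be approximated with an NP oracle. On the positive side, we show that regularizers whose curvature stays within subpolynomial factors of Shannon's escape this hardness, unless PSPACE needs only subpolynomially many alternations. For polynomial capacities, we approximate the Gini and $1.5$-Tsallis values on $n$ items in parallel time $\tilde O(n^{1/2})$ and $\tilde O(n^{1/3})$, improving on the $O(n)$ steps of the wavefront algorithm.

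## 1 Introduction

Selecting items under a budget is a common step in learning pipelines, but the optimal selection is locally constant in the item values and supplies no gradient. Vivier-Ardisson, Sander, Parmentier and Blondel (2026) obtain a differentiable substitute by replacing each maximum in the Knapsack dynamic program (DP) with a regularized maximum. They show that the regularizer governs two properties of the layer. Only the Shannon entropy makes it permutation-equivariant, while the Gini and $1.5$-Tsallis entropies make it sparse.

Their algorithm takes $O(nC)$ operations and $O(n)$ parallel steps for $n$ items and capacity $C$, whatever the regularizer. They identify large capacities as a limitation. For the unsmoothed problem, one would discard the table in that regime and call an integer programming solver. Perturbation-based layers (Berthet et al., 2020) can use such a solver directly.

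In this work, we ask whether the smoothed layer is harder to compute than the problem it relaxes. We find that it can be much harder. Each regularizer behaves locally like a Shannon entropy at some temperature. When these temperatures vary widely, the cold regions can implement the choices of a player and the hot regions can implement fair coins. A single Knapsack instance then evaluates an entire interactive proof.

Our contributions are as follows.

- In Section 3, we define the *distortion* of a regularizer, the ratio between its extreme local temperatures.
- In Section 4.1, we prove that polynomial distortion makes the Knapsack layer PSPACE-complete, even to approximate (Proposition 1).
- In Section 4.2, we prove a converse for subpolynomial distortion (Proposition 2), and deduce a characterization of hardness (Corollary 1).
- In Section 5, we show that the same criterion governs the parallel complexity of smoothed DP on explicit graphs, and give sublinear-depth algorithms for the sparse Knapsack and Top-$k$ layers (Proposition 3).

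## 2 Background and Related Work

**Smoothed Knapsack operators.** An instance consists of values $\theta\in\mathbb Q^n$, weights $w\in\mathbb N^n$ and a capacity $C\ge\max_i w_i$, all written in binary. For a regularizer $\Omega$ on the two-point simplex, let $\phi(q)\triangleq\Omega(q,1-q)$ and
$$M(u_1,u_0)\triangleq\max_{q\in[0,1]}\{qu_1+(1-q)u_0-\phi(q)\}.$$
Starting from $V[0,\cdot]=0$, the recursion of Vivier-Ardisson et al. (2026) is
$$V[i,c]\triangleq\begin{cases}V[i-1,c]&\text{if }w_i>c,\\ M\big(\theta_i+V[i-1,c-w_i],\,V[i-1,c]\big)&\text{otherwise.}\end{cases}\tag{1}$$
The smoothed value is $V_\Omega\triangleq V[n,C]$ and the operator is $y_\Omega\triangleq\nabla_\theta V_\Omega$. Deciding items $n,\dots,1$ in turn, each with the maximizing probability $q$, defines a distribution $\pi_\Omega$ whose mean is $y_\Omega$. For the Shannon entropy, it is the Gibbs distribution on feasible selections (their Proposition 3). The operator is sparse exactly when $\phi'$ is bounded (their Proposition 2).

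**Smoothed DP on graphs.** Following Mensch and Blondel (2018), we also consider *scored graphs*. These are rooted acyclic graphs in which each node has at most two outgoing edges, and each edge has a score. Terminal nodes have value $0$. Each edge supplies an *argument*, equal to its score plus the value of its endpoint. A unary node takes the value of its argument, and a binary node takes the value $M(u_1,u_0)$. We again write $V_\Omega$ for the root value and $n$ for the depth. The Knapsack table is a scored graph, as is the Top-$k$ table after its infeasible states are removed.

**Counting and alternation.** NP-hardness of the smoothed value follows by scaling up $\theta$. Exact evaluation in the Shannon case is #P-hard, since at $\theta=0$ it counts feasible selections. Approximate counting, however, needs only randomness and an NP oracle (Stockmeyer, 1985; Jerrum et al., 1986). We know of no stronger lower bound for (1). We measure complexity above NP by quantifier alternations in polynomial time. Constantly many give the polynomial hierarchy, and polynomially many give PSPACE (Chandra et al., 1981).

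**Games against nature.** The closest hardness results concern sequential decisions under uncertainty (Papadimitriou, 1985). They include PSPACE-hardness for stochastic knapsack problems with random sizes (Dean et al., 2004) and for approximating optimal online matching (Papadimitriou et al., 2021). Explicit Markov decision processes are P-complete, while deterministic ones are in NC (Papadimitriou and Tsitsiklis, 1987). In the hard problems above, the input supplies both chance moves and decisions. Recursion (1) has deterministic data and one fixed operation, from which both must be built. The games we simulate come from Shamir (1992) and Goldwasser, Kalai and Rothblum (2015).

**Parallel DP and relative smoothness.** The Shannon recursion becomes linear after exponentiation (Todorov, 2006), and associative recursions can be parallelized over time (Särkkä and García-Fernández, 2021). Tsallis regularization loses the closed form (Hashizume et al., 2024). Our upper bounds apply the Bregman gradient method of Bauschke et al. (2017) and Lu et al. (2018) to distributions on paths. The linear convergence argument is that of Lu et al., which we repeat in order to track rounding errors.

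## 3 Local Temperatures

Throughout, $\Omega$ is fixed and is not part of the input.

> **Definition 1 (Admissible regularizers).** A regularizer is *admissible* if:
> 1. $\phi$ is continuous and strictly convex on $[0,1]$, differentiable on $(0,1)$, and satisfies $\phi(q)=\phi(1-q)$;
> 2. $|\phi(q)|\le Aq^\beta$ for some constants $A>0$ and $\beta\in(0,1]$;
> 3. at rational points of $(0,1)$, $\phi$ and $\phi'$ can be evaluated within $2^{-k}$ in time polynomial in $k$ and the length of the point.

For rational $\alpha,\gamma>0$, this covers the Tsallis regularizers
$$\phi(q)=\gamma\,\frac{q^\alpha+(1-q)^\alpha-1}{\alpha(\alpha-1)},$$
where $\alpha=2$ is Gini and the limit $\alpha=1$ is Shannon. In the Shannon case, $\phi'(q)=\gamma\operatorname{logit}q$, where $\operatorname{logit}q\triangleq\log\frac q{1-q}$. The temperature $\gamma$ is thus the slope of $\phi'$ in logit coordinates.

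> **Definition 2 (Local temperatures and distortion).** For a power of two $N\ge4$ and $1\le j<N/2$, let
> $$T^N_j\triangleq\frac{\phi'\big(\frac{j+1}N\big)-\phi'\big(\frac jN\big)}{\operatorname{logit}\frac{j+1}N-\operatorname{logit}\frac jN},\qquad a_N\triangleq\min_jT_j^N,\qquad b_N\triangleq\max_jT^N_j.$$
> The *distortion* is $\kappa(N)\triangleq b_N/a_N$. It is *polynomial* if $\kappa(N)\ge N^c$ for some $c>0$ and all large $N$, and *subpolynomial* if $\kappa(N)=N^{o(1)}$.

The temperature of an interval is a weighted average of those of its subintervals. In particular, the constant $\bar T\triangleq T^4_1$ satisfies $a_N\le\bar T\le b_N$.

If $\phi$ is twice differentiable, Cauchy's mean value theorem gives $T_j^N=q(1-q)\phi''(q)$ at some point $q$ of the interval. For Tsallis regularizers, this expression is
$$\gamma\big(q^{\alpha-1}(1-q)+q(1-q)^{\alpha-1}\big)=\Theta\big(q^{\min(\alpha,2)-1}\big)\quad\text{on }(0,\tfrac12].\tag{2}$$
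Hence $\kappa(N)=\Theta(N^{\min(|\alpha-1|,1)})$, which is polynomial for every $\alpha\ne1$.

## 4 Complexity of the Knapsack Operator

### 4.1 Polynomial distortion

We now state our main result.

> **Proposition 1 (PSPACE-completeness).** Let $\Omega$ be admissible with polynomial distortion, and fix a rational $\eta\in(0,\frac12)$. The following promise problems are PSPACE-complete under polynomial-time many-one reductions.
> 1. Given an instance with $(y_\Omega)_n\ge1-\eta$ or $(y_\Omega)_n\le\eta$, decide which holds.
> 2. Given an instance and a rational $t$ with $|V_\Omega-t|\ge n^{1-\eta}$, decide whether $V_\Omega>t$.
>
> If $\Omega$ is sparse, the first problem remains PSPACE-complete with $\eta=0$.

The proof is in Appendix A.2. It builds an approximate maximum and an approximate average from polynomially many copies of $M$, and then encodes an exponentially large tree of these gadgets in one capacity constraint.

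The exponent in the second problem cannot be raised above $1$, since the unsmoothed optimum is within $O(n)$ of $V_\Omega$. Hardness also applies to stochastic forward passes. A sample from any distribution within total variation distance $1/4$ of $\pi_\Omega$ solves the first problem with bounded error when $\eta$ is small.

### 4.2 Subpolynomial distortion

We now show that a small distortion limits the number of alternations the layer can express.

> **Proposition 2 (Few alternations).** Let $\Omega$ be admissible with subpolynomial distortion, and let $\varepsilon\in(0,\frac12]$. There are approximations of $V_\Omega$ and of each coordinate of $y_\Omega$, with additive error $\varepsilon$, whose bits can be decided by an alternating machine in time polynomial in the input length and $1/\varepsilon$, with $(n/\varepsilon)^{o(1)}$ alternations. If $\kappa$ is bounded, $O(\log(n/\varepsilon))$ alternations suffice.

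The proof, in Appendix A.3, reduces the layer to a short sequence of Shannon-regularized problems and solves each by approximate counting.

> **Corollary 1 (Characterization of hardness).**
> 1. Assume $\mathrm{PSPACE}\ne\mathrm{BPP}^{\mathrm{NP}}$, which holds unless the polynomial hierarchy collapses. Then the $\alpha$-Tsallis operator can be approximated within $1/4$ in each coordinate, in randomized polynomial time with an NP oracle, if and only if $\alpha=1$.
> 2. Assume that quantified Boolean formulas of length $m$ cannot be decided in polynomial time with $m^{o(1)}$ alternations. Let $\Omega$ be admissible, and suppose that $\log\kappa(N)/\log N$ has a limit in $[0,\infty]$. Then each problem in Proposition 1 is PSPACE-complete if and only if this limit is positive.

Table 1 collects examples. Its third row shows that dense operators can also be hard.

| Regularizer | Sparse | $\kappa(N)$ | Approximating the layer to constant error |
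|---|---|---|---|
| Shannon | no | $1$ | in $\mathrm{BPP}^{\mathrm{NP}}$ |
| Shannon + Gini | no | $\Theta(1)$ | $O(\log n)$ alternations |
| $0.5$-Tsallis | no | $\Theta(\sqrt N)$ | PSPACE-complete |
| $1.5$-Tsallis | yes | $\Theta(\sqrt N)$ | PSPACE-complete |
| Gini | yes | $\Theta(N)$ | PSPACE-complete |

*Table 1: Distortion and complexity for inputs written in binary.*

## 5 Parallel Evaluation

We now turn to graphs small enough to be written down. A *Shannon pass* takes positive edge weights and computes, at every node, the logarithm of the total weight of paths from that node to a terminal. By repeated matrix squaring, it takes polylogarithmic parallel time on polynomially many processors.

> **Proposition 3 (Parallel complexity).** Consider explicit scored graphs of depth $n$, an admissible $\Omega$, and $\varepsilon\in(0,\frac12]$.
> 1. With polynomial distortion, deciding whether $V_\Omega\ge1$ or $V_\Omega\le-1$ is P-complete under NC reductions, even for polynomially bounded scores.
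> 2. With subpolynomial distortion, $V_\Omega$ can be approximated within $\varepsilon$ using $(n/\varepsilon)^{o(1)}$ Shannon passes. If $\kappa$ is bounded, $O(\log(n/\varepsilon))$ passes suffice.
> 3. For the $\alpha$-Tsallis regularizer with $1<\alpha\le2$, $O\big((n/\varepsilon)^{1-1/\alpha}\log(n/\varepsilon)\big)$ passes suffice.
>
> In the last two cases, the computation between passes also takes polylogarithmic parallel time. On Knapsack and Top-$k$ tables, it produces an ancestral sampler whose mean $\hat y$ has Fenchel–Young loss $V_\Omega(\theta)+V_\Omega^*(\hat y)-\langle\theta,\hat y\rangle\le\varepsilon$, where $V_\Omega^*$ is the convex conjugate.

The proof is in Appendix A.5. For constant $\varepsilon$ and polynomial $C$, the third statement gives parallel time $\tilde O(n^{1/2})$ for Gini and $\tilde O(n^{1/3})$ for $1.5$-Tsallis.

All our upper bounds for non-Shannon regularizers use Algorithm 1. It is run on a regularizer $\psi$ that is uniformly close to $\phi$ and has all its temperatures in an interval $[a,b]$. A table of logits $\lambda$ defines a path distribution $\pi_\lambda$, which takes edge $1$ at the binary node $v$ with probability $q_v\triangleq\operatorname{logit}^{-1}\lambda_v$. For a path $x$, let $x_v\in\{0,1\}$ be its choice at $v$.

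> **Algorithm 1: Evaluation by Shannon passes**
>
> Initialize $\lambda\gets0$. For $t=0,1,\dots$:
> 1. Define $\ell_\lambda(x)\triangleq\operatorname{score}(x)-\sum_{v}\big[\psi(q_v)+\psi'(q_v)(x_v-q_v)\big]$, summing over the binary nodes of $x$.
> 2. By one Shannon pass, compute $\hat V_t\triangleq b\log\mathbb E_{\pi_\lambda}e^{\ell_\lambda/b}$ and the logits of the distribution $\pi^+\propto\pi_\lambda e^{\ell_\lambda/b}$.
> 3. Replace $\lambda$ with these logits, allowing an error of at most $\xi$ in each.

Step 2 is a Shannon pass because $\pi_\lambda e^{\ell_\lambda/b}$ is a product of edge weights.

## Conclusion and Limitations

We showed that the choice of regularizer can move the Knapsack layer from approximate counting to PSPACE-completeness. The deciding quantity is the distortion, which also governs how far smoothed dynamic programs can be parallelized.

**Limitations and scalability.** Proposition 1 is a worst-case result, and its instances have exponentially large weights and values. It does not affect the small-capacity regime in which the $O(nC)$ algorithm is efficient. The P-completeness result concerns general graphs, and we do not know whether it holds for small Knapsack or Top-$k$ tables. Our parallel algorithms use more total work than the wavefront algorithm, and we have not tested them numerically. Finally, the classification omits regularizers whose distortion oscillates between polynomial and subpolynomial growth.

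---

**Notation.** KL denotes the Kullback–Leibler divergence. Constants and polynomials may depend on $\Omega$. When comparing regularizers, we write $V_\phi$ and $V_\psi$ for their root values.

## A Proofs

### A.1 Elementary properties

Let $f(s)\triangleq M(s,0)$ and $h\triangleq-\phi(\frac12)=\|\phi\|_\infty$. The function $f$ is convex and continuously differentiable, and $f'(s)$ is the maximizing probability. Thus $f'(\phi'(q))=q$ and $f'(-s)=1-f'(s)$.

The operation $M$ is symmetric and nondecreasing, and commutes with adding a constant to both arguments. It is therefore $1$-Lipschitz in the sup norm. Moreover,
$$0\le M(u_1,u_0)-\max(u_1,u_0)=f(-|u_1-u_0|)\le\min\big\{h,\ A\,(h/|u_1-u_0|)^\beta\big\}.\tag{3}$$
For the last bound, the maximizer $q$ defining $f(-s)$, for $s>0$, satisfies $-qs-\phi(q)\ge0$. Hence $q\le h/s$ and $f(-s)\le|\phi(q)|\le A(h/s)^\beta$.

Convexity and symmetry give $|\phi(q)-\phi(q')|\le A|q-q'|^\beta$, and $|\phi'(q)|\le|\phi(q)|/q$ for $q\le\frac12$. Restricting $q$ to multiples of $1/N$ therefore changes $M$ by at most $AN^{-\beta}$, as one sees by rounding the maximizer in favor of the larger argument. Thus $M$ can be evaluated to inverse-polynomial accuracy by a polynomial grid search.

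For a distribution $\mu$ on the paths of a scored graph, let $p_v$ be the conditional probability of edge $1$ at a binary node $v$, given the path so far. Backward induction from the definition of $M$ gives the standard variational formula (cf. Geist et al., 2019):
$$V_\phi=\max_\mu F_\phi(\mu),\qquad F_\phi(\mu)\triangleq\mathbb E_\mu\Big[\operatorname{score}(x)-\sum_{v}\phi(p_v)\Big].\tag{4}$$
The maximum is attained at $\pi_\Omega$. In particular, $|V_\phi-V_\psi|\le n\|\phi-\psi\|_\infty$.

### A.2 Proof of Proposition 1 (PSPACE-completeness)

**Membership.** Evaluate (1) depth first, with error $\varepsilon/n$ in each operation. This takes polynomial space and has total error at most $\varepsilon$, which settles the second problem.

For the first, $(y_\Omega)_n=f'(u_1-u_0)$, where $u_1,u_0$ are the arguments at $(n,C)$. The promise gives $|u_1-u_0|\ge\phi'(1-\eta)>0$, so constant accuracy determines the sign. The promise with $\eta=0$ implies the promise with $\eta=\frac13$.

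**Hardness.** A *gadget* is a scored graph whose terminals, called exits, are labelled $1$, $0$ or $\bot$. Let $G(u_1,u_0)$ be its value when these exits are given the values $u_1$, $u_0$ and $0$, respectively. The function $G$ is $1$-Lipschitz in the sup norm. We use two lemmas, proved in Appendices A.6 and A.7.

> **Lemma 1.** Let $\Omega$ be admissible with polynomial distortion. For every power of two $K\ge2$, there are a dyadic number $S\ge\bar T/(16K^2)$ and two gadgets such that, for all $u_1,u_0\in[0,S]$,
> $$|G_{\max}(u_1,u_0)-\max(u_1,u_0)|\le\frac{10S}K,\qquad\Big|G_{\rm mean}(u_1,u_0)-\frac{u_1+u_0}2\Big|\le\frac{10S}K.$$
> The number $S$, the gadget sizes and the scores are bounded by a polynomial in $K$. The gadgets can be constructed, with scores to any inverse-polynomial accuracy, in polynomial time and in polylogarithmic parallel time.

> **Lemma 2.** Suppose a circuit of size $J$ decides a set $X\subseteq\{0,1\}^k$ and computes a function $\ell$ on $X$ in fixed-point binary. Give each leaf $x$ of the prefix tree of $X$ the value $\ell(x)$, and suppose the root is binary, with arguments $u_1,u_0$. In time polynomial in $J$, one can construct a number $B$ and a Knapsack instance with $O(J)$ items whose arguments at $(n,C)$ are within $1$ of $B+u_1$ and $B+u_0$.

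*Simulating a game.* A *game graph* is an acyclic graph with terminal values in $\{0,1\}$, in which every other node takes either the maximum or the average of its two children. We use the public-coin form of Shamir's theorem. For every language in PSPACE and every input $z$, there is a complete binary game tree of polynomial depth $r$, with node types and leaf values computable in polynomial time. Its value is at least $\frac23$ if $z$ is in the language and at most $\frac13$ otherwise.

Let $K$ be the least power of two with $K\ge200r$. Multiply the leaf values by $S$, and replace each internal node with its gadget, attaching exits $1$ and $0$ to its children. The exact scaled game values lie in $[0,S]$. Lemma 1 and the Lipschitz property therefore show, by induction, that the root value changes by at most $10rS/K\le S/20$.

Round the scores to dyadic numbers, changing the total along each path by at most $S/100$. Subtract $S/2$ from all terminal values, including those of the exits $\bot$, and move these values onto final unary edges. We obtain a scored graph $\mathcal G$ whose value $U$ satisfies
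$$U\ge S/10\ \text{ on yes-instances},\qquad U\le-S/10\ \text{ on no-instances}.\tag{5}$$

*Amplifying the gap.* Place $R$ copies of $\mathcal G$ in series, identifying the terminals of each copy with the root of the next. Since $M$ commutes with adding constants, the value is $RU$. Add a new root whose edge $1$ leads to this graph and whose edge $0$ leads to a terminal, both with score $0$. Its arguments are $RU$ and $0$.

Unfolding a graph into a tree, inserting unary nodes of score zero, and moving scores to the leaves all preserve the root arguments. Encode a path by its first choice followed by $R$ blocks of a fixed polynomial length, padding each block with forced zeros. A circuit of size $\mathrm{poly}(|z|)$ checks a block and computes its score. One of size $R\cdot\mathrm{poly}(|z|,\log R)$ therefore does so for the whole path.

Lemma 2 now gives an instance with $n\le R\cdot\mathrm{poly}(|z|,\log R)$ items. By (3) and (5),
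$$\begin{aligned}
\text{yes:}&\quad (y_\Omega)_n\ge f'(RS/10-2),&&V_\Omega\ge B+RS/10-1,\\
\text{no:}&\quad (y_\Omega)_n\le 1-f'(RS/10-2),&&V_\Omega\le B+1+h.
\end{aligned}$$
For the first problem, choose $R$ with $RS/10-2\ge\phi'(1-\eta)$. If $\phi'$ is bounded, choose instead $RS/10-2\ge\sup\phi'$, so that $f'(RS/10-2)=1$. In both cases a polynomial $R$ suffices.

For the second problem, take $R=|z|^\nu$ and $t=B+RS/20$. There is a constant $c$, independent of $\nu$, such that $n\le R|z|^c$ and $|V_\Omega-t|\ge R|z|^{-c}$ for large $|z|$. Any integer $\nu\ge2c/\eta$ then gives $|V_\Omega-t|\ge n^{1-\eta}$. ∎

### A.3 Proof of Proposition 2 (Few alternations)

We use the following analysis of Algorithm 1, proved in Appendix A.8.

> **Lemma 3.** Let $\psi$ be continuous on $[0,1]$ with $\psi'(q)=g(\operatorname{logit}q)$, where all difference quotients of $g$ lie in $[a,b]$ and $a>0$. Let $\mu^*$ be the maximizer of $F_\psi$ given by the smoothed recursion, and let $\pi_t$ be the distribution at the start of iteration $t$. Then
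> $$d_t\triangleq\mathrm{KL}(\mu^*\|\pi_t)\le ne^{-ta/b}+n\xi b/a,$$
> $$V_\psi-bd_t\le\hat V_t\le V_\psi,\qquad F_\psi(\pi_{t+1})\ge\hat V_t-bn\xi.$$
> Moreover, $a\,\mathrm{KL}(\mu\|\mu^*)\le V_\psi-F_\psi(\mu)$ for every $\mu$.

**Choice of $\psi$.** Let $g$ interpolate linearly between the points $(\operatorname{logit}\frac jN,\phi'(\frac jN))$ for $1\le j<N$, and extend it with slope $1$ on both sides. Set $\psi(q)\triangleq\int_0^qg(\operatorname{logit}u)\,du$. Since $g$ is odd, $\psi$ is symmetric and vanishes at both endpoints.

Lemma 3 applies with $a=\min(a_N,1)$ and with $b$ a rational between $\max(b_N,1)$ and twice that number. Since $a_N\le\bar T\le b_N$, each of $b/a$, $1/a$ and $b$ is $O(\kappa(N))$.

We now bound $\Delta\triangleq\|\phi-\psi\|_\infty\le\int_0^{1/2}|\phi'-\psi'|$. Both derivatives increase and agree on the grid, so the integral over $[\frac1N,\frac12]$ is at most $|\phi'(\frac1N)|/N\le AN^{-\beta}$. On $(0,\frac1N]$, both are at most $\phi'(\frac1N)<0$, and
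$$\int_0^{1/N}\big(\phi'(\tfrac1N)-\phi'\big)\le AN^{-\beta},\qquad\int_0^{1/N}\big(\phi'(\tfrac1N)-\psi'\big)=-\log(1-\tfrac1N)\le\frac2N.$$
Thus $\Delta=O(N^{-\beta})$.

**Number of passes.** Since $1/a=N^{o(1)}$, we can take $N$ polynomial in $n/\varepsilon$ with $n\Delta/a\le\varepsilon^2/16$. By Lemma 3, an inverse-polynomial $\xi$ and
$$t=O\big(\kappa(N)\log(n/\varepsilon)\big)\tag{6}$$
ensure that $b(d_t+n\xi)\le\varepsilon^2/8$. Then $|\hat V_t-V_\phi|\le bd_t+n\Delta\le\varepsilon/2$.

By (4), $V_\psi-F_\psi(\pi_\Omega)\le2n\Delta$, so Lemma 3 gives $\mathrm{KL}(\pi_\Omega\|\mu^*)\le\varepsilon^2/8$. Also $d_t\le\varepsilon^2/8$. Two applications of Pinsker's inequality show that $\pi_t$ and $\pi_\Omega$ are within $\varepsilon/2$ in total variation. It therefore suffices to approximate $\hat V_t$ and the item marginals of $\pi_t$.

**Precision.** Given $\lambda_v$, the logarithms of the edge weights in Step 2 can be computed to inverse-polynomial accuracy. When $|\lambda_v|$ exceeds a logarithmic threshold, they are affine in $\lambda_v$ with rational slope, up to that accuracy. Otherwise, they require only logarithmically many bits of $\phi'$ on the grid and of elementary functions. Each pass multiplies $1+\|\theta\|_\infty+\|\lambda\|_\infty$ by at most a polynomial in $n$ and $N$. All numbers therefore keep polynomial length.

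**One pass.** We use the following theorem (Stockmeyer, 1985; Jerrum et al., 1986). The number of polynomial-length strings satisfying a polynomial-time predicate can be approximated within a factor $1+\xi$, in time polynomial in the input length and $1/\xi$. This can be done deterministically with a $\Sigma_2^p$ oracle, or with randomness and an NP oracle. The theorem holds relative to every oracle.

It extends to sums $\sum_xe^{W(x)}$ over subsets of $\{0,1\}^n$, with $W$ computable in polynomial time in fixed point. Find $W^*=\max W$ by binary search with the NP oracle, and round $2^me^{W(x)-W^*}$ to an integer, where $m=n+O(\log(1/\xi))$. Then count the pairs consisting of $x$ and a positive integer at most this rounded weight.

Each new logit at a state $(i,c)$ is the difference of the logarithms of two such sums. Here $W$ is computable using an oracle for the current logits. Hence the bits of a deterministically defined new table can be decided with constantly many alternations, relative to the current table. The same holds for $\hat V_t$ and the marginals.

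**Composing passes.** We use the usual one-query normal form (cf. Furst et al., 1984). Put the machine for one pass in prenex form. In its final deterministic phase, guess all oracle answers, check that they lead to acceptance, and universally choose one answer to verify.

Every branch now makes at most one query, as its last action. That query consists of a state and a bit position for the same instance. Answer it by running the machine for the preceding pass, or its dual. Running times and alternations then add over passes, and (6) proves the proposition. ∎

### A.4 Proof of Corollary 1 (Characterization of hardness)

For $\alpha=1$, each coordinate of $y_\Omega$ is a ratio of two Gibbs sums, so the randomized counting theorem in Appendix A.3 applies. For $\alpha\ne1$, use (2) and Proposition 1 with $\eta=\frac18$.

For the second statement, a positive limit means polynomial distortion, and Proposition 1 applies. If the limit is zero, a reduction from quantified Boolean formulas of length $m$ would produce instances with $n\le m^{O(1)}$. Proposition 2 would decide them with $m^{o(1)}$ alternations. ∎

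### A.5 Proof of Proposition 3 (Parallel complexity)

**Statement 1.** Membership in P follows by evaluating the recursion with the grid search of Appendix A.1.

Goldwasser, Kalai and Rothblum (2015) prove that every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time. Add a clock to the verifier. Its configurations form a game graph of polynomial size, constructible in logarithmic space, with value at least $\frac23$ on yes-instances and at most $\frac13$ otherwise. Substituting the gadgets as in Appendix A.2 gives, in NC, an explicit graph satisfying (5). Placing $\lceil10/S\rceil$ copies in series finishes the reduction.

**Statement 2.** Use the function $\psi$ and the bound (6) from Appendix A.3, whose derivation applies to every scored graph.

To implement a pass, add loops of weight $1$ at the terminals and square the weighted adjacency matrix $\lceil\log_2n\rceil$ times, storing logarithms of entries. Each squaring at most doubles the error in these logarithms before rounding. Inverse-polynomial precision therefore suffices. The edge weights are computed independently, in polylogarithmic parallel time, as described under "Precision" in Appendix A.3.

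**Statement 3.** By rescaling, assume $\gamma=1$. Let $q_0\triangleq(\varepsilon/(4n))^{1/\alpha}<\frac12$, and choose a rational $a\in[q_0^{\alpha-1}/4,\,q_0^{\alpha-1}/2]$. Set $\psi\triangleq\phi+\chi$, where $\chi$ is continuously differentiable on $(0,1)$, vanishes at both endpoints, and satisfies
$$\chi''(q)=\frac a{q(1-q)}\ \text{ if }\min(q,1-q)<q_0,\qquad\chi''(q)=0\ \text{ otherwise}.$$
By (2), we have $a\le q(1-q)\psi''(q)\le2$, so Lemma 3 applies with $b=2$. The Green kernel $\min(q,u)(1-\max(q,u))$ is at most $u(1-u)$. Hence
$$\|\chi\|_\infty\le\int_0^1u(1-u)\chi''(u)\,du=2aq_0\le\frac\varepsilon{4n}.$$
After $t=O(a^{-1}\log(n/\varepsilon))$ passes with inverse-polynomial $\xi$, we have $b(d_t+n\xi)\le\varepsilon/2$, and so $|\hat V_t-V_\phi|\le3\varepsilon/4$. The precision argument is unchanged.

**The sampler.** In both statements, Lemma 3 gives
$$F_\phi(\pi_{t+1})\ge V_\phi-2n\|\phi-\psi\|_\infty-b(d_t+n\xi)\ge V_\phi-\varepsilon.$$
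Let $\hat y$ be the mean of $\pi_{t+1}$. Applying (4) at every value vector $\theta'$ gives $V_\Omega^*(\hat y)\le\mathbb E_{\pi_{t+1}}\sum_v\phi(p_v)$. The Fenchel–Young loss is therefore at most $V_\phi-F_\phi(\pi_{t+1})\le\varepsilon$. ∎

### A.6 Proof of Lemma 1

**Normalized nodes.** Give edges $1$ and $0$ of a binary node the scores $s-f(s)$ and $-f(s)$. As a function of its children's values, the node computes
$$M_s(u_1,u_0)\triangleq u_0+f(s+u_1-u_0)-f(s)\le\max(u_1,u_0).$$
For $p\in(0,1)$, the definition of $M$ and the convexity of $\phi$ give
$$M_s(u_1,u_0)\ge pu_1+(1-p)u_0-D_s(p),$$
$$0\le D_s(p)\triangleq f(s)+\phi(p)-ps\le(\phi'(p)-s)(p-f'(s)).\tag{7}$$
Consider a gadget of depth at most $m$ built from these nodes. Traverse it by taking edge $1$ independently with probability $p$ at every step. Induction gives
$$G(u_1,u_0)\ge\mathbb E_p[\text{exit value}]-mD_s(p).\tag{8}$$

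**A cold interval and a hot interval.** Polynomial distortion provides a power of two $N_0\le\mathrm{poly}(K)$ with $\kappa(N_0)\ge32K^4$. Let $N\triangleq K^3N_0$, and write $T_j$ for $T_j^N$. By subdividing the extreme intervals, we find an index $i$ with $T_i\le a_{N_0}$ and an index $j\ge K^3$ with $T_j\ge b_{N_0}$.

To select indices effectively, estimate all temperatures within $\bar T/(100K^4)$. Take $i$ with the smallest estimate and, among indices at least $K^3$, take $j$ with the largest. Since $\bar T\le b_{N_0}$, these choices satisfy $T_i\le b_{N_0}/(16K^4)$ and $T_j\ge b_{N_0}/2$. Choose a dyadic $S\in[T_j/(8K^2),\,T_j/(4K^2)]$. Then $S\ge\bar T/(16K^2)$ and $T_i\le S/K^2$.

Let $W_l\triangleq\phi'(\frac{l+1}N)-\phi'(\frac lN)$. The logit increment over the same interval lies in $[\frac1{2l},\frac2l]$, so $T_l/2\le lW_l\le2T_l$. Consequently,
$$iW_i\le2S/K^2,\qquad jW_j\ge2SK^2,\qquad j\ge K^3.\tag{9}$$

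**The maximum gadget.** Let $p=i/N$, $p'=(i+1)/N$, $s=\phi'(p)$ and $m=KiN$. The gadget makes $m$ steps through nodes $M_s$. It exits at $1$ if more than $m(p+p')/2$ steps used edge $1$, and at $0$ otherwise. Since $M_s\le\max$, we have $G_{\max}\le\max(u_1,u_0)$.

Under either $p$ or $p'$, the number of uses of edge $1$ has variance at most $mp'\le2Ki^2$. Its mean is at distance $Ki/2$ from the threshold. By Chebyshev's inequality, $p'$ leads to exit $1$, and $p$ leads to exit $0$, with probability at least $1-8/K$.

By (7) and (9), $D_s(p)=0$ and $mD_s(p')\le KiW_i\le2S/K$. Applying (8) with both probabilities gives $G_{\max}\ge\max(u_1,u_0)-10S/K$.

**The mean gadget.** Now set
$$p=\frac jN,\qquad\sigma=\frac{K^2}j\le\frac1K,\qquad\rho=S\sigma,\qquad s=\phi'(p)+\rho,\qquad m=\Big\lceil\frac K{\sigma^2p}\Big\rceil.$$
By (9), $2\rho\le W_j$, so $f'$ takes values in $[p,p+\frac1N]$ on $[s-\rho,s+\rho]$. It follows that $D_s(p)\le\rho/N$ and that
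$$M_s(u_1',u_0')\le pu_1'+(1-p)u_0'+\rho/N\quad\text{whenever }|u_1'-u_0'|\le\rho.\tag{10}$$
The total of these errors over $m$ steps is
$$\frac{m\rho}N\le\frac{2KS}{\sigma j}=\frac{2S}K.\tag{11}$$

The gadget runs a walk from $Z=\frac12$ through nodes $M_s$, where edge $x\in\{0,1\}$ adds $\sigma(x-p)$ to $Z$. It exits at $1$ as soon as $Z\ge1$, and at $0$ as soon as $Z\le0$. If neither occurs within $m$ steps, it exits at $\bot$. Let $\Lambda(Z)\triangleq Zu_1+(1-Z)u_0$. The overshoot is at most $\sigma$, so at exits $0$ and $1$ the exit value is within $\sigma S$ of $\Lambda(Z)$. At $\bot$, the exit value is $0$ and $\Lambda(Z)\in[0,S]$.

*Upper bound.* We claim that a node at time $t$ and position $Z$ has value at most $\Lambda(Z)+\sigma S+(m-t)\rho/N$. This holds at exits. At an internal node, the claimed bounds for the two children differ by $\sigma|u_1-u_0|\le\rho$, and the $p$-weighted mean of their positions is $Z$. Monotonicity of $M_s$ and (10) prove the claim by induction. By (11),
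$$G_{\rm mean}\le\frac{u_1+u_0}2+\frac{3S}K.$$

*Lower bound.* Under probability $p$, the walk is a martingale with step variance $\sigma^2p(1-p)\ge\sigma^2p/2$. Let $\tau\le m$ be its exit time. Since $|Z_\tau-\frac12|\le1$, optional stopping gives $\mathbb EZ_\tau=\frac12$ and $\mathbb E\tau\le2/(\sigma^2p)$. The exit $\bot$ thus has probability at most $\mathbb E\tau/m\le2/K$. By (8) and (11),
$$G_{\rm mean}\ge\frac{u_1+u_0}2-\sigma S-\frac{2S}K-\frac{2S}K\ge\frac{u_1+u_0}2-\frac{5S}K.$$

**Size and construction.** In each gadget, a node is determined by the time and the number of uses of edge $1$. There are therefore $O(m^2)=\mathrm{poly}(K)$ nodes. Since $|\phi'|\le hN$ on the grid, $S$ and the scores are polynomially bounded. Each required evaluation of $\phi$ or $\phi'$ involves $O(\log K)$ bits and takes polylogarithmic time. These evaluations, and the grid search for $f(s)$, can run in parallel. ∎

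### A.7 Proof of Lemma 2

**Encoding the circuit.** We use the classical digit encoding of Karp (1972). We may assume that the circuit consists of NAND gates and that every input feeds a gate. Introduce one item per wire and one slack item per gate.

For a gate with inputs $y_a,y_b$, output $y_c$ and slack $y_d$, impose
$$y_a+y_b+2y_c+y_d=3.$$
For each pair of input bits, this equation has exactly one binary solution, and $y_c$ is their NAND. Also require the wire deciding membership in $X$ to equal $1$.

All left-hand sides lie in $\{0,\dots,5\}$. Combining the equations as digits in base $6$ therefore gives one equivalent equation $\langle w,y\rangle=C$, with $1\le w_i\le C$. Its solutions, which we call *tight* selections, are in bijection with $X$. On them, $\ell$ is a linear function $\langle\theta^0,y\rangle$ of the output wires, read in two's complement.

Order the items so that the circuit inputs $x_1,\dots,x_k$ are items $n,\dots,n-k+1$. Let $P\triangleq\|\theta^0\|_1$, choose an integer $L\ge2P+nh+h(An)^{1/\beta}$ of polynomial length, and set
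$$\theta\triangleq\theta^0+Lw,\qquad B\triangleq LC.$$

**Removing the other selections.** Unfold (1) into the prefix tree of feasible selections, move all scores to the leaves, and subtract $B$. The leaf $y$ then has value
$$\langle\theta^0,y\rangle-L\,(C-\langle w,y\rangle).$$
Call a node *live* if it has a tight leaf below it, and *dead* otherwise. By (3), live nodes have value at least $-P$, and dead nodes have value at most $P-L+nh$. By (3) again and the choice of $L$, a live node with a dead child is within $1/n$ of its live child.

Since $M$ is $1$-Lipschitz, deleting all dead nodes changes every remaining value by at most $1$. What remains is the prefix tree of $X$, followed by unary paths, with leaf values $\ell$. This proves the claim for both arguments at the root. ∎

### A.8 Proof of Lemma 3

Let $\phi_1(q)\triangleq q\log q+(1-q)\log(1-q)$. By assumption, $\psi-a\phi_1$ and $b\phi_1-\psi$ are convex. The Bregman divergence of $\psi$ therefore lies between $a$ and $b$ times the binary KL divergence.

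By conditioning on the path so far, $\mathbb E_\mu\ell_\lambda-F_\psi(\mu)$ is the expected sum of the Bregman divergences between $p_v$ and $q_v$. The chain rule for KL gives, for every $\mu$,
$$\mathbb E_\mu\ell_\lambda-b\,\mathrm{KL}(\mu\|\pi_\lambda)\le F_\psi(\mu)\le\mathbb E_\mu\ell_\lambda-a\,\mathrm{KL}(\mu\|\pi_\lambda).\tag{12}$$
At iteration $t$, the left-hand side equals $\hat V_t-b\,\mathrm{KL}(\mu\|\pi^+)$, by the definition of $\pi^+$.

**Convergence.** Taking $\mu=\pi^+$ gives $\hat V_t\le V_\psi$. Taking $\mu=\mu^*$ in the right-hand inequality gives
$$V_\psi\le\hat V_t-b\,\mathrm{KL}(\mu^*\|\pi^+)+(b-a)d_t.$$
Hence $V_\psi-bd_t\le\hat V_t$ and $\mathrm{KL}(\mu^*\|\pi^+)\le(1-a/b)d_t$.

Changing every logit by at most $\xi$ changes the log-probability of a path by at most $n\xi$. Thus $d_{t+1}\le(1-a/b)d_t+n\xi$, and $d_0\le n\log2$ yields the bound on $d_t$. Likewise $\mathrm{KL}(\pi_{t+1}\|\pi^+)\le n\xi$, so taking $\mu=\pi_{t+1}$ in (12) gives $F_\psi(\pi_{t+1})\ge\hat V_t-bn\xi$.

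**Growth around the optimum.** Since $g$ maps onto $\mathbb R$, the distribution $\mu^*$ has finite logits $\lambda^*$. Consider a binary node with value $U(v)$ and arguments $u_1,u_0$. Optimality gives $\psi'(q_v)=u_1-u_0$, and therefore
$$\psi(q_v)+\psi'(q_v)(x_v-q_v)=u_{x_v}-U(v).$$
Each edge from $v$ to $v'$ thus contributes $U(v)-U(v')$ to $\ell_{\lambda^*}$, and the same holds at unary nodes. The sum telescopes to $V_\psi$ on every path. The right-hand inequality of (12) at $\lambda^*$ is then the last claim. ∎
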